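\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=1.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Cdet}{\mathcal C^{\mathrm{det}}}

\title[Liquidation with Exponential Utility in Gaussian Markets]
{Optimal Liquidation with Linear Price Impact and Exponential Utility in Gaussian Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the liquidation problem with linear temporary price impact and exponential utility, for every continuous Gaussian price and every information flow generated by signals which are jointly Gaussian with it. The price need not be a semimartingale, a Markov process, or even observed. The optimal strategy is a linear feedback rule whose coefficients come from deterministic Fredholm equations, and the value is expressed through a Fredholm determinant. Next, for purely nondeterministic prices with centered stationary increments, observed with a fixed lead or lag, we compute the long-run growth rate of the certainty equivalent from the spectral density. For driftless fractional Brownian motion with Hurst parameter $H$ this rate is elementary under standard and under insider information. In particular, an investor who sees only the past attains the fraction $\cos^2\frac{\pi}{2H+1}$ of the rate of an investor who knows the whole path.
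\\
\\
\textbf{Keywords: }Linear Price Impact, Optimal Liquidation, Exponential Utility, Gaussian Processes, Fractional Brownian Motion
\end{abstract}

\maketitle

\section{Preliminaries and the General Result}
\noindent
Fix a horizon $T<\infty$, a complete probability space $(\Omega,\F,\mathbb P)$ and a closed linear space $\mathcal H\subset L^2(\mathbb P)$ of centered Gaussian variables. The market consists of a bank account with zero interest and a risky asset $S=(S_t)_{0\le t\le T}$. We assume that $S$ has continuous paths and that $S_t-\E[S_t]\in\mathcal H$ for all $t$. Call a $\sigma$-algebra \emph{Gaussian} if it is generated by a subset of $\mathcal H$ and the null sets. The information of the investor is any filtration $(\F_t)_{0\le t\le T}$ of Gaussian $\sigma$-algebras. It may have jumps, $\F_0$ may be nontrivial, and $S$ is not assumed to be adapted. Thus delayed, noisy and inside information are all allowed. The covariances $\Cov(S_u,S_v|\F_t)$ are deterministic.

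Trading is subject to the linear temporary impact of Almgren and Chriss \cite{AC}: buying at the rate $\phi_t$ costs $S_t+\frac\Lambda2\phi_t$ per share, where $\Lambda>0$. Given an initial position $\Phi_0\in\R$, write $\Phi_t:=\Phi_0+\int_0^t\phi_udu$. The set $\mathcal A_{\Phi_0}$ of liquidation strategies consists of the progressively measurable $\phi$ with $\int_0^T\phi_t^2dt<\infty$ and $\Phi_T=0$ a.s. The gain up to time $t$, marked to market, is
\[
V^\phi_t:=\Phi_0(S_t-S_0)+\int_0^t\phi_u(S_t-S_u)du-\frac\Lambda2\int_0^t\phi_u^2du .
\]
In particular $V^\phi_T=-\Phi_0S_0-\int_0^T\phi_tS_tdt-\frac\Lambda2\int_0^T\phi_t^2dt$.

The investor has exponential utility with risk aversion $\alpha>0$. We put $\rho:=\alpha/\Lambda$ and denote certainty equivalents by
\[
\mathcal E(Z):=-\frac1\alpha\log\E\left[e^{-\alpha Z}\right],\qquad
\mathcal E(Z|\G):=-\frac1\alpha\log\E\left[e^{-\alpha Z}|\G\right].
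\]
The problem is to find the value and the optimizer in
\begin{equation}\label{problem}
\mathcal C:=\sup_{\phi\in\mathcal A_{\Phi_0}}\mathcal E\big(V^\phi_T\big).
\end{equation}

The solution uses three deterministic objects. The first is the value $\Cdet$ of (\ref{problem}) over deterministic strategies, that is, the maximum of the quadratic functional $\E[V_T^\phi]-\frac\alpha2\Var(V_T^\phi)$ over such strategies. The second is the covariance operator $\bar K$ on $L^2[0,T]$ of the process $S_t-\frac1T\int_0^TS_udu$. The third is the best static plan, as seen at time $t<T$, for selling one share:
\begin{equation}\label{kappa}
\kappa_t:=\min\left\{\int_t^Tw_u^2du+\rho\Var\left(\int_t^Tw_u(S_u-S_t)du\,\Big|\,\F_t\right):\ w\in L^2[t,T],\ \int_t^Tw_udu=1\right\}.
\end{equation}
Let $w^t$ be the unique minimizer and set
\[
Y_t:=\int_t^Tw^t_u(S_u-S_t)du .
\]

\begin{thm}\label{thm1}
In the above Gaussian setting, the problem (\ref{problem}) has a unique ($dt\otimes\mathbb P$ a.e.) optimizer. It is the unique solution in $\mathcal A_{\Phi_0}$ of the linear feedback equation
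\begin{equation}\label{port}
\hat\phi_t=-\kappa_t\hat\Phi_t+\frac1\Lambda\E[Y_t|\F_t]-\rho\Cov\big(Y_t,V^{\hat\phi}_t\,\big|\,\F_t\big),\qquad t\in[0,T).
\end{equation}
The value is
\begin{equation}\label{val}
\mathcal C=\Cdet+\frac1{2\alpha}\log\det\left(I+\rho\bar K\right)-\frac1{2\alpha}\int_0^T\left(\kappa_t-\frac1{T-t}\right)dt .
\end{equation}
\end{thm}

The covariance in (\ref{port}) stands for $\Phi_0\Cov(Y_t,S_t-S_0|\F_t)+\int_0^t\hat\phi_u\Cov(Y_t,S_t-S_u|\F_t)du$.

The starting point of this paper is the note \cite{DG} of Dolinsky and Greenstein. They solved the risk neutral problem for any square integrable price, and compared standard, delayed and insider information for fractional Brownian motion. Other expected quadratic criteria are treated in \cite{BSV,AN}. For exponential utility and linear impact, explicit solutions were found in particular models: independent increments \cite{SST}, the Bachelier model with a look ahead \cite{BDR}, and the Ornstein--Uhlenbeck process \cite{D1}. Frictionless Gaussian markets were studied in discrete time in \cite{DZ}, and with delay, for laws equivalent to the Wiener measure, in \cite{D2}. For fractional Brownian motion, Garcin, Pu and Verrier \cite{GPV} recently pointed out that no explicit solution of the risk averse liquidation problem is available, and approximated one by reinforcement learning. (They work with strategies of bounded turnover, a restriction which is not imposed here.)

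The proof below shows that it is optimal to keep re-solving a static problem. This idea goes back to Whittle's risk-sensitive certainty equivalence principle for finite dimensional systems \cite{W}, and Step II is a form of his basic lemma. A filtering counterpart for general Gaussian signals is given in \cite{KLV}. We have not found (\ref{port}), (\ref{val}) or the growth rates of Theorem \ref{thm2} and Section 3 in the literature, apart from the special cases mentioned below.

Let us comment on the result before proving it. First, suppose that $S$ is adapted. Then the last term of (\ref{port}), which hedges gains that were already made but not yet observed, vanishes. Moreover, if $\ell^t$ solves the Fredholm equation
\begin{equation}\label{fred}
\ell^t_u+\rho\int_t^T\Cov(S_u,S_v|\F_t)\,\ell^t_v\,dv=1,\qquad u\in[t,T],
\end{equation}
then $w^t=\kappa_t\ell^t$ and
\begin{equation}\label{adapted}
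\kappa_t=\frac1{\int_t^T\ell^t_udu},\qquad
\hat\phi_t=\kappa_t\left(\frac1\Lambda\int_t^T\ell^t_u\,\E[S_u-S_t|\F_t]\,du-\hat\Phi_t\right).
\end{equation}
Putting $\rho=0$ gives $\ell^t\equiv1$, and (\ref{adapted}) becomes the feedback form of the strategy in \cite{DG}.

Second, an investor who knows the whole path at time $0$ has $\kappa_t=\frac1{T-t}$. Her value is
\[
\mathcal C^*:=\Cdet+\frac1{2\alpha}\log\det\left(I+\rho\bar K\right).
\]
Hence the information flow enters (\ref{val}) only through the liquidation speed $\kappa_t$. The loss from not knowing the future is $\frac1{2\alpha}$ times the integrated excess of this speed over the risk neutral one. Finally, the gain $\mathcal C-\Cdet$ from reacting to information depends neither on $\Phi_0$ nor on the mean of $S$.

\begin{proof}[Proof of Theorem \ref{thm1}]
There are four steps.

\smallskip\noindent
\textbf{Step I:} We remove the liquidation constraint. Introduce the continuous Gaussian process
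\[
R_t:=\frac1{T-t}\int_t^TS_udu-S_t,\quad t<T,\qquad R_T:=0 .
\]
For a trading rate $\phi$ put $q_t:=\frac{\Phi_t}{T-t}$ and $x_t:=\phi_t+q_t$. Then $\dot q_t=\frac{x_t}{T-t}$, and so
$\phi_t=x_t-\frac{\Phi_0}T-\int_0^t\frac{x_u}{T-u}du$. By differentiating $(T-t)q_t^2$ and $q_t\int_t^TS_udu$ we obtain, for $t<T$,
\begin{align}
\int_0^t\phi_u^2du+(T-t)q_t^2&=\frac{\Phi_0^2}T+\int_0^tx_u^2du,\label{id1}\\
\Phi_t(S_t+R_t)-\Phi_0S_0-\int_0^t\phi_uS_udu&=\Phi_0R_0+\int_0^tx_uR_udu.\label{id2}
\end{align}
If $\phi\in\mathcal A_{\Phi_0}$, then $(T-t)q_t^2\le\int_t^T\phi_u^2du\to0$ as $t\uparrow T$, and so $x\in L^2[0,T]$. Conversely, if $x\in L^2[0,T]$, then (\ref{id1}) gives $\phi\in L^2[0,T]$ and $\Phi_t^2=O(T-t)$. Thus $\phi\mapsto x$ is a bijection from $\mathcal A_{\Phi_0}$ onto the progressively measurable processes with paths in $L^2[0,T]$, and
\[
V^\phi_T=G(x):=-\frac{\Lambda\Phi_0^2}{2T}+\Phi_0R_0+\int_0^Tx_tR_tdt-\frac\Lambda2\int_0^Tx_t^2dt .
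\]
For $\Phi_0=0$ and deterministic $\phi$, this bijection is a unitary map from the functions with zero integral onto $L^2[0,T]$, and $\int\phi S=-\int xR$. Therefore $\bar K$ and the covariance operator of $R$ have the same nonzero eigenvalues.

For a continuous covariance kernel $C$ on $[0,T]^2$, let $C^{[t]}$ be the integral operator on $L^2[t,T]$ with this kernel, and set
\[
e(C,t):=\rho C(t,t)-\rho^2\left\langle C(t,\cdot),(I+\rho C^{[t]})^{-1}C(t,\cdot)\right\rangle_{L^2[t,T]} .
\]
This quantity is continuous in $t$ and, for the uniform norm, in $C$. We will use the classical identity
\begin{equation}\label{logdet}
\log\det\left(I+\rho C^{[t]}\right)=\int_t^Te(C,s)ds .
\end{equation}
To see it, compare the left hand side at $t-\varepsilon$ and at $t$. By the Schur complement formula the difference is $\log\det(I+N)$, where $N$ is the nonnegative operator on $L^2[t-\varepsilon,t]$ with kernel
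$\rho C(u,v)-\rho^2\langle C(u,\cdot),(I+\rho C^{[t]})^{-1}C(v,\cdot)\rangle$. This kernel equals $e(C,t)+o(1)$ uniformly, so the difference is $\varepsilon e(C,t)+o(\varepsilon)$ uniformly in $t$, and (\ref{logdet}) follows.

Next, apply the change of variables to the strategy $-w$ in (\ref{kappa}), which sells one share on $[t,T]$, and call the new variable $-y$. We get
\[
\kappa_t-\frac1{T-t}=\min_{y\in L^2[t,T]}\left\{\|y\|^2+\rho\Var\left(R_t-\int_t^Ty_uR_udu\,\Big|\,\F_t\right)\right\}.
\]
If $C$ is the covariance of $R$ given $\F_t$, then the minimizer is $y^t=\rho(I+\rho C^{[t]})^{-1}C(t,\cdot)$, and $Y_t=R_t-\int_t^Ty^t_uR_udu$. With $k(t,u):=\rho\Cov(Y_t,R_u|\F_t)$ it follows that
\begin{equation}\label{foc}
y^t_u=k(t,u)\quad(u\ge t),\qquad \kappa_t-\frac1{T-t}=k(t,t)=e(C,t).
\end{equation}
By (\ref{id2}), $V_t^\phi+\Phi_tR_t$ and $\Phi_0R_0+\int_0^tx_uR_udu$ differ by an $\F_t$-measurable variable. In view of (\ref{foc}), equation (\ref{port}) is therefore equivalent to the Volterra equation
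\begin{equation}\label{volterra}
x_t=\frac1\Lambda\E[Y_t|\F_t]-\Phi_0k(t,0)-\int_0^tk(t,u)x_udu .
\end{equation}
Since $\|y^t\|^2\le\rho\max_u\Var(R_u)$, both $\E[Y_t^2]$ and $k$ are bounded by constants which do not depend on $t$ or on the filtration. In particular (\ref{volterra}) has at most one solution.

\smallskip\noindent
\textbf{Step II:} We compute the value of one piece of information. Let $E$ be a separable Hilbert space and let $Q$ be a bounded positive operator on $E$ with a bounded inverse. Let $(\xi,\eta)$ be a Gaussian element of $\R\times E$, and denote by $\Sigma$ the covariance operator of $\eta$. We claim that $J(f):=\xi+\langle\eta,f\rangle-\frac12\langle f,Qf\rangle$ satisfies
\begin{equation}\label{gauss}
\mathcal E\left(\max_{f\in E}J(f)\right)=\max_{f\in E}\mathcal E(J(f))+\frac1{2\alpha}\log\det\left(I+\alpha Q^{-1}\Sigma\right).
\end{equation}
Indeed, the change of measure with density proportional to $e^{-\alpha\xi}$ only shifts the mean of $\eta$. After subtracting $\mathcal E(\xi)$ from both sides we may therefore take $\xi=0$. Replacing $f$ by $Q^{-1/2}f$ we may take $Q=I$. In an eigenbasis of $\Sigma$ both sides of (\ref{gauss}) are sums over independent coordinates. For one coordinate $\eta\sim N(m,\lambda)$,
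\[
\mathcal E\left(\frac{\eta^2}2\right)=\frac{m^2}{2(1+\alpha\lambda)}+\frac{\log(1+\alpha\lambda)}{2\alpha},\qquad
\max_{f\in\R}\left(mf-\frac{1+\alpha\lambda}2f^2\right)=\frac{m^2}{2(1+\alpha\lambda)},
\]
which proves the claim.

\smallskip\noindent
\textbf{Step III:} We treat piecewise constant filtrations. Let $0=t_0<\dots<t_n=T$ and $\F_t=\G_j$ for $t\in[t_j,t_{j+1})$. Let $\G_{-1}$ be trivial and let $\G_n$ be generated by $\mathcal H$. Denote by $C_j$ the covariance of $R$ given $\G_j$, and put $F_j(t):=\log\det(I+\rho C_j^{[t]})$. For $f\in L^2[0,T]$ define the random quadratic functional
\[
J_j(f):=\mathcal E(G(f)|\G_j)=\E[G(f)|\G_j]-\frac\alpha2\Var(G(f)|\G_j).
\]
Given a strategy $x$, set
\[
U_j:=\max\left\{J_j(f):\ f=x\text{ on }[0,t_j]\right\},\quad 0\le j\le n,\qquad U_{-1}:=\max_fJ_{-1}(f)=\Cdet .
\]
Note that $U_n=G(x)$.

Fix $0\le j\le n$ and condition on $\G_{j-1}$. The restriction of $x$ to $[0,t_j]$ is then known, and the process $\E[R_\cdot|\G_j]$ is Gaussian with covariance $C_{j-1}-C_j$. As a function of the restriction of $f$ to $[t_j,T]$, the functional $J_j$ is of the type considered in Step II, with
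\[
Q=\Lambda\big(I+\rho C_j^{[t_j]}\big),\qquad Q+\alpha\Sigma=\Lambda\big(I+\rho C_{j-1}^{[t_j]}\big).
\]
Since $\mathcal E(J_j(f)|\G_{j-1})=J_{j-1}(f)$, formula (\ref{gauss}) gives
\begin{equation}\label{induction}
\mathcal E(U_j|\G_{j-1})-\frac{F_{j-1}(t_j)-F_j(t_j)}{2\alpha}=\max\left\{J_{j-1}(f):\ f=x\text{ on }[0,t_j]\right\}\le U_{j-1}.
\end{equation}
For $j=0$ equality holds. For $j\ge1$ it holds if $x$ coincides on $[t_{j-1},t_j)$ with the maximizer in the definition of $U_{j-1}$. This maximizer is $\G_{j-1}$-measurable, so the requirement defines a strategy $\hat x$ recursively. By (\ref{induction}) and the tower property of $\mathcal E$, the strategy $\hat x$ is optimal and
\begin{align*}
2\alpha\left(\mathcal C-\Cdet\right)&=\sum_{j=0}^n\big(F_{j-1}(t_j)-F_j(t_j)\big)
=F_{-1}(0)-\sum_{j=0}^{n-1}\big(F_j(t_j)-F_j(t_{j+1})\big)\\
&=\log\det(I+\rho\bar K)-\sum_{j=0}^{n-1}\int_{t_j}^{t_{j+1}}e(C_j,t)dt .
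\end{align*}
The last equality uses (\ref{logdet}). By (\ref{foc}), this is (\ref{val}).

Let us check that $\hat x$ solves (\ref{volterra}). The maximizer $f$ in the definition of $U_j$ satisfies
\[
f_u=\frac1\Lambda\E[R_u|\G_j]-\rho\Phi_0C_j(u,0)-\rho\int_0^TC_j(u,v)f_vdv,\qquad u\in[t_j,T].
\]
Take $t\in[t_j,t_{j+1})$, and subtract from this equation at $u=t$ its integral against $y^t_udu$ over $[t,T]$. The result is
\[
f_t-\int_t^Ty^t_uf_udu=\frac1\Lambda\E[Y_t|\F_t]-\Phi_0k(t,0)-\int_0^Tk(t,v)f_vdv .
\]
By (\ref{foc}) the integrals over $[t,T]$ cancel. Since $f=\hat x$ on $[0,t_{j+1})$, we arrive at (\ref{volterra}).

\smallskip\noindent
\textbf{Step IV:} We pass to a general filtration. For $t_j=jT/n$ and $t\in[t_j,t_{j+1})$ put $\F^{n,-}_t:=\F_{t_j}$ and $\F^{n,+}_t:=\F_{t_{j+1}}$. The corresponding values satisfy $\mathcal C^{n,-}\le\mathcal C\le\mathcal C^{n,+}$.

Let $\mathcal L$ be the closed span in $L^2(\mathbb P)$ of $R_u$, $u\in[0,T]$. For $Z\in\mathcal L$ the map $t\mapsto\E[Z|\F_t]$ has orthogonal increments, and so it is continuous in $L^2(\mathbb P)$ outside a countable set. As $\mathcal L$ is separable, one countable set serves for all $Z$. Fix $t<T$ outside this set. The family $(R_u)_{0\le u\le T}$ is compact in $L^2(\mathbb P)$, so the covariance of $R$ given $\F_t^{n,\pm}$ converges uniformly to its covariance given $\F_t$. The formulas of Step I now show that $\kappa_t$, $k(t,\cdot)$ and $\E[Y_t|\F_t]$, computed for $\F^{n,\pm}$, converge to the same objects for $\F$ (the last one in $L^2(\mathbb P)$). By the bounds of Step I and dominated convergence, both $\mathcal C^{n,-}$ and $\mathcal C^{n,+}$ tend to the right hand side of (\ref{val}). This proves (\ref{val}).

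Let $x^n$ be the optimizer for $\F^{n,-}$. In its equation (\ref{volterra}), the free term converges in $L^2(dt\otimes\mathbb P)$, and the kernel is uniformly bounded and converges in $L^2([0,T]^2)$. By Gronwall's inequality, $x^n$ converges in $L^2(dt\otimes\mathbb P)$ to a progressively measurable solution $\hat x$ of (\ref{volterra}) for $\F$. Thus $G(x^n)\to G(\hat x)$ in probability, and Fatou's lemma gives $\mathcal E(G(\hat x))\ge\lim_n\mathcal C^{n,-}=\mathcal C$. So $\hat x$ is optimal. There is no other optimizer, because $x\mapsto\E[e^{-\alpha G(x)}]$ is strictly convex where it is finite.
\end{proof}

\begin{exm}
Let $S=\sigma W$ for a Brownian motion $W$, and let the investor see $\Delta\ge0$ time units ahead. Put $\nu:=\sigma\sqrt\rho$. The solution of (\ref{fred}) equals $1$ for $u\le t+\Delta$ and $\frac{\cosh(\nu(T-u))}{\cosh(\nu(T-t-\Delta))}$ afterwards. The nonzero eigenvalues of $\bar K$ are $(\sigma T/\pi j)^2$, $j\ge1$. Hence
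\[
\frac1{\kappa_t}=\Delta\wedge(T-t)+\frac{\tanh\left(\nu(T-t-\Delta)^+\right)}\nu,\qquad
\det(I+\rho\bar K)=\frac{\sinh(\nu T)}{\nu T}.
\]
For $\Delta=0$ the last two terms of (\ref{val}) cancel and $\hat\phi_t=-\nu\coth(\nu(T-t))\hat\Phi_t$. This is the deterministic solution of \cite{AC,SST}. For $\Delta>0$ we obtain the counterpart of \cite{BDR} with a liquidation constraint.
\end{exm}

\section{The Case of Stationary Increments}
Let $X=(X_t)_{t\in\R}$ be a continuous centered Gaussian process with stationary increments and $X_0=0$. We assume that $X$ is purely nondeterministic, in the sense that it has an even spectral density $g$ with
\begin{equation}\label{spec}
\Var(X_t)=\frac1{2\pi}\int_\R|e^{i\omega t}-1|^2g(\omega)d\omega,\qquad
\int_\R\frac{\omega^2g(\omega)+\log\left(1+1/g(\omega)\right)}{1+\omega^2}d\omega<\infty .
\end{equation}
Brownian motion corresponds to $g(\omega)=\omega^{-2}$. The price is $S_t=m(t)+X_t$, with $m$ continuous and deterministic. For a lag $\delta\in\R$ the information is
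\begin{equation}\label{lag}
\F_t=\sigma\left(X_u:\ 0\le u\le(t-\delta)^+\right),
\end{equation}
augmented by the null sets. So $\delta=0$ is standard information, $\delta>0$ is a delay, and $\delta<0$ describes an insider. We study the growth rates
\[
\gamma(\delta):=\lim_{T\to\infty}\frac{\mathcal C-\Cdet}T,\qquad
\gamma^*:=\lim_{T\to\infty}\frac{\mathcal C^*-\Cdet}T .
\]
If $m$ is constant and $T\ge1$, then $\Cdet$ lies between $0$ and the value of selling at a constant rate on $[0,1]$. In this case $\gamma(\delta)$ and $\gamma^*$ are the growth rates of $\mathcal C$ and $\mathcal C^*$ themselves.

Introduce the two constants
\[
A:=\frac1{2\pi}\int_\R\log\big(1+\rho g(\omega)\big)d\omega,\qquad
D:=\frac1{2\pi}\int_\R\log\left(1+\frac1{\rho g(\omega)}\right)\frac{d\omega}{\omega^2}\in(0,\infty].
\]
Here $A<\infty$ by (\ref{spec}): near the origin use $\log(1+\rho g)\le\log(1+\omega^{-2})+\rho\omega^2g$. We adopt the convention $1/\infty=0$.

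For the case of a delay we need more notation. In this section a hat denotes the Laplace transform, which maps $L^2(\R_+)$ isometrically onto the Hardy space $\mathbb H^2$ of the right half-plane. The outer function
\[
b(z):=\exp\left(-\frac1{2\pi}\int_\R\frac z{z^2+\omega^2}\log\left(1+\frac1{\rho g(\omega)}\right)d\omega\right),\qquad\operatorname{Re}z>0,
\]
satisfies $|b(i\omega)|^2=\frac{\rho g}{1+\rho g}\le\log(1+\rho g)$. Hence $b=\hat\beta$ for a real $\beta\in L^2(\R_+)$. For $u,v\ge0$ set
\[
h(u):=1-\int_0^u\beta(s)ds,\qquad
M(u,v):=\frac{h(u)h(v)}D+\int_0^{u\wedge v}\beta(u-s)\beta(v-s)ds,
\]
and let $M_\delta$ be the operator on $L^2[0,\delta]$ with the continuous kernel $M$.

\begin{thm}\label{thm2}
Assume (\ref{spec}) and (\ref{lag}). Then the above limits exist and
\[
\gamma^*=\frac A{2\alpha},\qquad\gamma(\delta)=\frac{A-\kappa(\delta)}{2\alpha},
\]
where $\kappa(\delta)$ is the limit of $\kappa_t$ as $t\to\infty$ and $T-t\to\infty$. For standard and insider information,
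\begin{equation}\label{kneg}
\kappa(\delta)=\frac1{D+|\delta|},\qquad\delta\le0 .
\end{equation}
For delayed information, $\|M_\delta\|<1$ and
\begin{equation}\label{kpos}
\kappa(\delta)=M(\delta,\delta)+\left\langle M(\delta,\cdot),(I-M_\delta)^{-1}M(\delta,\cdot)\right\rangle_{L^2[0,\delta]},\qquad\delta>0 .
\end{equation}
\end{thm}

The constant $A$ is the one in Kac's continuous version \cite{K} of the Szeg\H{o} limit theorem. We prove the version that we need, since $g$ may fail to be integrable. Integrals of the type $D$ are known in deterministic control, where they describe the cost of tracking a step with limited energy \cite{CHC}.

In \cite{DG} the risk neutral gain from trading is the squared distance of $S$ from the martingales, divided by $2\Lambda$. Theorem \ref{thm2} has a similar reading. For $p>0$ the function $y\mapsto\log(1+y)+p\log(1+1/y)$ has its unique minimum at $y=p$. Take $y=\rho g(\omega)$ and $p=\lambda^2/\omega^2$ with $\lambda>0$, and integrate. This gives $A+\lambda^2D-2\lambda\ge0$, with equality only for the Brownian density $\rho g=\lambda^2/\omega^2$. On the other hand,
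\[
2\alpha\gamma(0)=A-\frac1D=\inf_{\lambda>0}\left(A+\lambda^2D-2\lambda\right).
\]
So $\gamma(0)$ measures the divergence of $g$ from the Brownian densities. The infimum is attained if $D<\infty$, and the formula is read as $2\alpha\gamma(0)=A>0$ otherwise. Consequently, \emph{under (\ref{spec}) the rate $\gamma(0)$ is strictly positive unless $X$ is a multiple of Brownian motion.}

The proof uses two classical facts (see \cite{DM} and \cite{RR}).
\begin{itemize}
\item[(a)] Let $Z$ be a centered stationary Gaussian process with a spectral density $f$ such that $\int\frac{\log f}{1+\omega^2}d\omega>-\infty$. Then $Z_t=\int_{-\infty}^ta_0(t-s)dW_s$, where $\hat a_0\in\mathbb H^2$ is outer and positive on $(0,\infty)$, $|\hat a_0(i\omega)|^2=f(\omega)$, and $W$ is a Brownian motion whose increments generate the same filtration as $Z$.
\item[(b)] The Smirnov class is an algebra which contains $\mathbb H^2$ and all outer functions. A function in this class with square integrable boundary values belongs to $\mathbb H^2$.
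\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm2}]
By (\ref{val}), the quantity $2\alpha(\mathcal C-\Cdet)$ depends on $\rho$ and $X$ only through $\sqrt\rho X$. So we may take $\rho=1$. Again there are four steps.

\smallskip\noindent
\textbf{Step I:} We show that $\frac1T\log\det(I+\bar K)\to A$. The operator $\bar K$ vanishes on the constants. On the space $E_0$ of functions with zero integral,
$\langle f,\bar Kf\rangle=\frac1{2\pi}\int|\hat f(i\omega)|^2g(\omega)d\omega$.
Let $(f_j)$ be an orthonormal basis of $E_0$ made of eigenvectors. Jensen's inequality and Parseval's identity give
\[
\log\det(I+\bar K)\ge\frac1{2\pi}\int\sum_j|\hat f_j(i\omega)|^2\log(1+g)\,d\omega
=\frac T{2\pi}\int\left(1-\frac{|e^{i\omega T}-1|^2}{T^2\omega^2}\right)\log(1+g)\,d\omega .
\]
Hence the lower limit is at least $A$.

For the upper bound, fix $\varepsilon>0$ and write $\bar K=\bar K_1+\bar K_2$ according to $g_1:=g\mathbb I_{|\omega|>\varepsilon}$ and $g_2:=g-g_1$. For nonnegative trace class operators, $N\mapsto\log\det(I+N)$ is subadditive and does not increase under compression. It also satisfies Hadamard's inequality $\log\det(I+N)\le\sum_j\log(1+\langle f_j,Nf_j\rangle)$ in every orthonormal basis.

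The function $g_1$ is integrable, and $\bar K_1$ is the compression to $E_0$ of the covariance operator of a stationary process with density $g_1$. Apply Hadamard's inequality to the latter operator in the basis $T^{-1/2}e^{i(\omega+2\pi j/T)t}$, $j\in\mathbb Z$, and average over $\omega\in[0,2\pi/T]$. With the Fej\'er kernel $\chi_T$, for which $g_1*\chi_T\to g_1$ in $L^1$, we obtain
\[
\log\det(I+\bar K_1)\le\frac T{2\pi}\int\log(1+g_1*\chi_T)\,d\omega\le T(A+o(1)).
\]
The process with density $g_2$ has a stationary derivative with variance $\eta:=\frac1{2\pi}\int_{|\omega|\le\varepsilon}\omega^2g\,d\omega$. Let $s_j$ be the diagonal entries of $\bar K_2$ in the basis $\sqrt{2/T}\cos(\pi jt/T)$, $j\ge1$, of $E_0$. Integration by parts and Parseval's identity for the sine basis give $\sum_j(\pi j/T)^2s_j=\eta T$. With $p_j:=\eta^{2/3}(T/\pi j)^2$ we get
\[
\log\det(I+\bar K_2)\le\sum_j\log(1+s_j)\le\sum_j\log(1+p_j)+\sum_j\frac{s_j}{p_j}\le2\eta^{1/3}T,
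\]
where we used $\int_0^\infty\log(1+x^{-2})dx=\pi$. Since $\eta\to0$ as $\varepsilon\to0$, the step is complete. In particular $\gamma^*=A/2\alpha$.

\smallskip\noindent
\textbf{Step II:} We show that $\kappa_t$ converges and find a dual formula for the limit. Let $\mathcal P_p:=\sigma(X_u:-p\le u\le0)$ for $0\le p\le\infty$, and put
\[
\kappa^{p,L}:=\min\left\{\|w\|^2+\Var\left(\int_\delta^{\delta+L}w_u(X_u-X_\delta)du\,\Big|\,\mathcal P_p\right):\ w\in L^2[\delta,\delta+L],\ \int w=1\right\}.
\]
By stationarity of the increments, $\kappa_t=\kappa^{t-\delta,T-t}$ for $t\ge\delta^+$. The function $\kappa^{p,L}$ is nonincreasing in $p$ and in $L$, and infima commute. Together with martingale convergence, this shows that $\kappa^{p,L}\to\kappa(\delta):=\inf_L\kappa^{\infty,L}$ as $p,L\to\infty$. Testing (\ref{kappa}) with the uniform density on $[t,(t+1)\wedge T]$ gives $0\le\kappa_t-\frac1{T-t}\le1+\max_{0\le u\le1}\Var(X_u)$. Thus the integral in (\ref{val}) equals $T(\kappa(\delta)+o(1))$, and $2\alpha\gamma(\delta)=A-\kappa(\delta)$.

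The process $Z_t:=\int_0^\infty e^{-s}(X_t-X_{t-s})ds$ is stationary with density $\frac{\omega^2g}{1+\omega^2}$, and $X_t=Z_t-Z_0+\int_0^tZ_udu$. So $\mathcal P_\infty=\sigma(Z_u:u\le0)$. By fact (a),
\[
X_u-\E[X_u|\mathcal P_\infty]=\int_0^\infty a(u-s)dW_s,\qquad u\in\R,
\]
where $a(u):=a_0(u)+\int_0^ua_0(s)ds$ for $u>0$ and $a(u):=0$ otherwise. The function $\hat a=\frac{1+z}z\hat a_0$ is outer and $|\hat a(i\omega)|^2=g(\omega)$. The variance in the definition of $\kappa^{\infty,L}$ equals $\|\xi_w\|^2_{L^2(\R_+)}$, where $\xi_w(s):=\int w_ua(u-s)du-a(\delta-s)$.

To a pair $(c,v)\in\R\times L^2(\R_+)$ we attach the continuous function $r:=c-a*v$ on $\R$. It equals $c$ on $(-\infty,0]$. For every admissible $w$ we have $r(\delta)=\langle w,r\rangle+\langle\xi_w,v\rangle$, and so
\begin{equation}\label{weak}
2r(\delta)-\|v\|^2-\int_\delta^{\delta+L}r^2du\le\|w\|^2+\|\xi_w\|^2 .
\end{equation}
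For the optimal $w$, the function $w+a*\xi_w$ is a constant $c_L$ on $[\delta,\delta+L]$. Put $v_L:=\xi_w$. The pair $(c_L,v_L)$ has $r_L=w$ on this interval, so it gives equality in (\ref{weak}), and $\|v_L\|^2+\int_\delta^{\delta+L}r_L^2du=\kappa^{\infty,L}$. It follows that $v_L$, and then $c_L$, are bounded for $L\ge1$. Along a sequence $L\to\infty$ the pairs converge weakly and $r_L$ converges pointwise. From (\ref{weak}), weak lower semicontinuity and Fatou's lemma we conclude that
\begin{equation}\label{dual}
\kappa(\delta)=\max_{(c,v)\in\mathcal X}\left\{2r(\delta)-\|v\|^2-\int_\delta^\infty r^2du\right\},\qquad
\mathcal X:=\left\{(c,v):\ r\in L^2(\R_+)\right\}.
\end{equation}

\smallskip\noindent
\textbf{Step III:} We describe $\mathcal X$, equipped with the norm $\|(c,v)\|^2_{\mathcal X}:=\|v\|^2+\int_0^\infty r^2du$. We claim that $\mathcal X$ is in linear bijection with the pairs $(c,x)\in\R\times L^2(\R_+)$, in such a way that on $\R_+$
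\begin{equation}\label{param}
r=ch-\beta*x,\qquad\|(c,v)\|_{\mathcal X}^2=Dc^2+\|x\|^2 .
\end{equation}
If $D=\infty$, then only $c=0$ occurs and the term $Dc^2$ is absent.

The function $\psi:=\hat a/b$ is outer. On the imaginary axis $|\psi|^2=1+g$ and $|\psi|^{-2}+|b|^2=1$. Consider first $c=0$. If $(0,v)\in\mathcal X$, then $|\psi\hat v|^2=|\hat v|^2+|\hat r|^2$ on the axis, so $\hat x:=\psi\hat v\in\mathbb H^2$ by fact (b), and (\ref{param}) holds. Conversely, every $\hat x\in\mathbb H^2$ arises in this way, because $1/\psi$ and $b$ are bounded.

Next, let $(1,v)\in\mathcal X$. For $\varepsilon>0$ put $f:=\frac z{z+\varepsilon}\psi\hat v$. Then $\frac z{z+\varepsilon}\hat r=\frac1{z+\varepsilon}-bf$. Since $|z|\le|z+\varepsilon|$,
\[
\|(1,v)\|^2_{\mathcal X}\ge\left\|\frac f\psi\right\|_{\mathbb H^2}^2+\left\|\frac1{z+\varepsilon}-bf\right\|_{\mathbb H^2}^2 .
\]
In particular $f\in\mathbb H^2$, by fact (b). The function $\frac1{z+\varepsilon}$ is the reproducing kernel of $\mathbb H^2$ at $\varepsilon$, and so $\|f\|^2\ge2\varepsilon f(\varepsilon)^2$. Thus the right hand side equals
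\[
\frac1{2\varepsilon}-2b(\varepsilon)f(\varepsilon)+\|f\|^2\ge\frac{1-b(\varepsilon)^2}{2\varepsilon}.
\]
By the definition of $b$ we have $-\varepsilon^{-1}\log b(\varepsilon)\uparrow D$ as $\varepsilon\downarrow0$. We conclude that
\begin{equation}\label{lower}
\|(1,v)\|^2_{\mathcal X}\ge D .
\end{equation}
This proves the claim when $D=\infty$.

Let $D<\infty$. Poisson's formula for the bounded nonnegative harmonic function $1-\operatorname{Re}b$ and monotone convergence give
\[
D=\lim_{\varepsilon\downarrow0}\frac{1-b(\varepsilon)}\varepsilon=\frac1\pi\int\frac{1-\operatorname{Re}b(i\omega)}{\omega^2}d\omega
=\frac1{2\pi}\int\frac{|\psi(i\omega)|^{-2}+|1-b(i\omega)|^2}{\omega^2}d\omega .
\]
By fact (b), $\hat v_0:=\frac1{z\psi}$ and $\hat h=\frac{1-b}z$ belong to $\mathbb H^2$. So $(1,v_0)\in\mathcal X$, its function $r$ is $h$, and its squared norm is $D$. By (\ref{lower}) it has minimal norm among the pairs with $c=1$. It is therefore orthogonal to the pairs with $c=0$, and (\ref{param}) follows.

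\smallskip\noindent
\textbf{Step IV:} We evaluate (\ref{dual}). If $\delta\le0$, then $r=c$ on $[\delta,0]$ and the expression to be maximized is $2c-(D+|\delta|)c^2-\|x\|^2$. This gives (\ref{kneg}).

Let $\delta>0$. By (\ref{param}), $\mathcal X$ is a Hilbert space. The evaluation $r(u)$, $u\ge0$, is represented by a vector $\zeta_u\in\mathcal X$, and $\langle\zeta_u,\zeta_{u'}\rangle=M(u,u')$. The operator $B:\mathcal X\to L^2[0,\delta]$ which maps $(c,v)$ to the restriction of $r$ is compact, and $BB^*=M_\delta$. If $\|B(c,v)\|\ge\|(c,v)\|_{\mathcal X}$, then $v=0$, so $r\equiv c$ and $c=0$. Hence $\|B\|<1$. Now (\ref{dual}) reads
\[
\kappa(\delta)=\max_{\zeta\in\mathcal X}\left\{2\langle\zeta_\delta,\zeta\rangle-\|\zeta\|^2+\|B\zeta\|^2\right\}
=\left\langle\zeta_\delta,(I-B^*B)^{-1}\zeta_\delta\right\rangle .
\]
Since $(I-B^*B)^{-1}=I+B^*(I-BB^*)^{-1}B$ and $B\zeta_\delta=M(\delta,\cdot)$, we obtain (\ref{kpos}).
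\end{proof}

\begin{exm}
Let $X$ have the increments of a stationary Ornstein--Uhlenbeck process, $g(\omega)=\frac1{1+\omega^2}$, and put $\lambda:=\sqrt{1+\rho}$. Then $A=\lambda-1$, $D=\infty$ and $b(z)=\frac{\sqrt\rho}{z+\lambda}$. Thus $\gamma(0)=\gamma^*=\frac{\lambda-1}{2\alpha}$, and knowledge of the future does not improve the growth rate. For $\delta>0$, (\ref{param}) gives $\dot r=-\lambda r-\sqrt\rho x$ and $r(0)=0$. Hence
\[
\rho\int_0^\delta(x^2-r^2)du=\lambda r(\delta)^2+\int_0^\delta(\dot r^2+r^2)du\ge(\lambda+\coth\delta)\,r(\delta)^2,
\]
with equality when $r$ is a multiple of $\sinh$. By (\ref{dual}), $\kappa(\delta)=\frac\rho{\lambda+\coth\delta}$ and
\[
\gamma(\delta)=\frac{(\lambda-1)(\coth\delta-1)}{2\alpha(\lambda+\coth\delta)} .
\]
As $\Lambda\downarrow0$ this tends to $\frac1{\alpha(e^{2\delta}-1)}$, the rate which was found in \cite{D4} for the frictionless Ornstein--Uhlenbeck market.
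\end{exm}

\section{The Case of Fractional Brownian Motion}
Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, that is, a continuous centered Gaussian process with stationary increments and $\Var(B^H_t)=|t|^{2H}$. We take $S_t=S_0+\mu t+\sigma B^H_t$ with constants $S_0,\mu\in\R$ and $\sigma>0$. For $H\neq\frac12$ the frictionless market admits arbitrage \cite{R}. With linear impact and $\mu=0$, the maximal expected profit is finite and grows like $T^{2H+1}$, see \cite{GNR,DG}. Risk averse trading on a grid was studied in \cite{GMR} for a local mean--variance criterion, and in \cite{D3} for exponential utility without price impact. We now solve the risk averse problem for the three investors of \cite{DG}.

Recall from \cite{NVV} that $B^H_t=\int_0^tZ_H(t,s)dW_s$, where $Z_H$ is an explicit kernel and $W$ is a Brownian motion with the same filtration as $B^H$. Put $Z_H(t,s):=0$ for $s\ge t$. For the filtration (\ref{lag}) and $\tau:=(t-\delta)^+$,
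\begin{equation}\label{cond}
\E[S_u|\F_t]=S_0+\mu u+\sigma\int_0^\tau Z_H(u,s)dW_s,\qquad
\Cov(S_u,S_v|\F_t)=\sigma^2\int_\tau^\infty Z_H(u,s)Z_H(v,s)ds .
\end{equation}
With these formulas Theorem \ref{thm1} gives the strategy and the value for every finite horizon.

For the growth rates, define
\[
\theta:=\frac\pi{2H+1},\qquad
\nu:=\left(\frac{\alpha\sigma^2}\Lambda\,\Gamma(2H+1)\sin(\pi H)\right)^{\frac1{2H+1}} .
\]
The spectral density of $\sigma B^H$ is $\sigma^2\Gamma(2H+1)\sin(\pi H)|\omega|^{-2H-1}$. So (\ref{spec}) holds and $\rho g(\omega)=(\nu/|\omega|)^{2H+1}$. Integration by parts gives $\int_0^\infty\log(1+x^{-q})dx=q\int_0^\infty\frac{dx}{1+x^q}=\frac\pi{\sin(\pi/q)}$ for $q>1$. Substituting $x=\omega/\nu$ in $A$ and $x=\nu/\omega$ in $D$, we find
\begin{equation}\label{AD}
A=\frac\nu{\sin\theta},\qquad D=\frac1{\nu\sin\theta}.
\end{equation}

\subsection{Standard Information}
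Let $\delta=0$. By (\ref{adapted}) and (\ref{cond}), the optimal strategy is
\[
\hat\phi_t=\frac1{\int_t^T\ell^t_udu}\left(\frac1\Lambda\int_t^T\ell^t_u\left(\mu(u-t)+\sigma\int_0^t\big(Z_H(u,s)-Z_H(t,s)\big)dW_s\right)du-\hat\Phi_t\right),
\]
where $\ell^t$ solves (\ref{fred}).

\begin{cor}
For every $H\in(0,1)$ the limiting liquidation speed is $\kappa(0)=\nu\sin\theta$, and
\[
\gamma(0)=\frac\nu{2\alpha}\,\frac{\cos^2\theta}{\sin\theta},\qquad
\frac{\gamma(0)}{\gamma^*}=\cos^2\left(\frac\pi{2H+1}\right).
\]
If $H\ne\frac12$, then $\mathcal C-\Cdet\sim\gamma(0)T$ also when $T$ is fixed and $\Lambda\downarrow0$.
\end{cor}
\begin{proof}
The formulas follow from Theorem \ref{thm2} and (\ref{AD}). By (\ref{val}) and self-similarity, for a given $H$ the quantity $\alpha(\mathcal C-\Cdet)$ is a function of $\nu T$ alone. So the limits $\Lambda\downarrow0$ and $T\to\infty$ are equivalent.
\end{proof}

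Thus, for $H\ne\frac12$ and $\mu=0$, any positive risk aversion reduces the growth of the value from $T^{2H+1}$ to $T$. As the impact vanishes, the gain $\mathcal C-\Cdet$ explodes like $\Lambda^{-1/(2H+1)}$. The ratio $\gamma(0)/\gamma^*$ does not depend on $\alpha$, $\sigma$ or $\Lambda$. It decreases from $1$ to $0$ as $H$ goes from $0$ to $\frac12$, and then increases to $\frac14$ as $H\uparrow1$.

\subsection{Delayed Information}
Let $\delta=\Delta>0$. In the risk neutral case one may replace $S$ by its optional projection, as in \cite{DG}. Here the unobserved part of the price is a source of risk, and the strategy is given by the full equation (\ref{port}). The growth rate is obtained from the problem (\ref{kpos}) on the finite interval $[0,\Delta]$. We do not have an elementary expression for it, but the cost of a short delay is explicit.

\begin{cor}\label{delay}
As $\Delta\downarrow0$,
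\[
\gamma(0)-\gamma(\Delta)\sim
\begin{cases}
\dfrac{\nu^{2H+1}}{4\alpha H\,\Gamma\left(H+\frac12\right)^2}\,\Delta^{2H},&H<\frac12,\\[3ex]
\dfrac{\nu^2\sin^2\theta}{2\alpha}\,\Delta,&H>\frac12 .
\end{cases}
\]
\end{cor}
\begin{proof}
We use the notation from the proof of Theorem \ref{thm2}. Here $\hat a(z)=(\nu/z)^{H+1/2}$, that is, $a(u)=\nu^{H+1/2}u^{H-1/2}/\Gamma(H+\frac12)$. Since $\log(1+\rho g)$ is nonnegative and square integrable, the function
$\log\psi(z)=\frac1{2\pi}\int\frac{\log(1+\rho g(\omega))}{z-i\omega}d\omega$
belongs to $\mathbb H^2$ and has a nonnegative real part. Therefore $|1-1/\psi|\le|\log\psi|$, and $1-1/\psi=\hat n$ for some $n\in L^2(\R_+)$. From $b=\hat a/\psi$ we get $\beta=a-a*n$. By Young's inequality $\|a*n\|_{L^2[0,\Delta]}\le\sqrt\Delta\,\|n\|\,\|a\|_{L^2[0,\Delta]}$. Hence
\[
\int_0^\Delta\beta^2du\sim\frac{\nu^{2H+1}\Delta^{2H}}{2H\,\Gamma(H+\frac12)^2},\qquad h(\Delta)=1+O\big(\Delta^{H+1/2}\big).
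\]
The kernel $M$ is continuous and $M(0,0)=1/D$. So (\ref{kpos}) gives
\[
\kappa(\Delta)-\kappa(0)=\int_0^\Delta\beta^2du+O\big(\Delta^{H+1/2}\big)+\frac\Delta{D^2}(1+o(1)).
\]
The first term dominates for $H<\frac12$, and the last one dominates for $H>\frac12$.
\end{proof}

\subsection{Insider Information}
Let $\delta=-\Delta<0$. The price is adapted, so the strategy is given by (\ref{adapted}) and (\ref{cond}). Now $\ell^t=1$ on the window $[t,(t+\Delta)\wedge T]$ which the investor already sees. Theorem \ref{thm2} and (\ref{AD}) give the following.

\begin{cor}
For every $H\in(0,1)$ and $\Delta>0$,
\[
\gamma(-\Delta)=\frac\nu{2\alpha}\left(\frac{\cos^2\theta}{\sin\theta}+\frac{\nu\Delta\sin^2\theta}{1+\nu\Delta\sin\theta}\right).
\]
\end{cor}

This rate increases to $\gamma^*$ as $\Delta\to\infty$, and half of the gap $\gamma^*-\gamma(0)$ is closed at $\Delta=D$. For $H=\frac12$ it equals $\frac{\nu^2\Delta}{2\alpha(1+\nu\Delta)}$, the rate obtained in \cite{BDR} without the liquidation constraint. A comparison with Corollary \ref{delay} reveals two regimes. For $H>\frac12$, a short delay costs to first order what an equally short look ahead gains. For $H<\frac12$, the ratio of the cost to the gain tends to infinity like $\Delta^{2H-1}$.

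\begin{remark}
Because $S$ need not be adapted, Theorem \ref{thm1} also covers an additional transient impact cost $\frac12\int_0^T\int_0^T\Theta(t,u)\phi_t\phi_u\,dt\,du$, provided that $\Theta$ is the covariance of a continuous Gaussian process. An example is $\Theta(t,u)=e^{-|t-u|}$. Indeed, enlarge $\mathcal H$ by an independent centered Gaussian process $N$ with covariance $\Theta/\alpha$, which the investor never observes. Averaging over $N$ shows that the new problem is (\ref{problem}) for the price $S+N$, with $\Phi_0N_0$ added to every $V^\phi_t$. Such an addition does not affect the proof: one replaces $\Phi_0R_0$ by $\Phi_0(R_0+N_0)$ throughout.
\end{remark}

\end{document}
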